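\documentclass[oneside,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\uh}{\widehat u}
\newcommand{\uhl}{\widehat u_\lambda}
\newcommand{\Jh}{\widehat J}
\newcommand{\KD}{K^{\cD}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Universal Consistency of PIKS: A Short Proof}
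\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Physics-informed kernel methods (PIKS) estimate a function from noisy samples of its values and of its image under a linear operator. Bona-Pellissier, Meanti, Santacesaria and Rosasco proved that both quantities are recovered almost surely in the large-sample limit, even for targets outside the reproducing kernel Hilbert space. Their proof uses spectral theory, perturbation of resolvents and exponential concentration in Hilbert spaces. We give a self-contained proof of about one page that needs none of these tools. The square loss is an inner product between a function of the hypothesis and a function of the observation. A variance computation then shows that the ridge penalty eventually absorbs the sampling error, and consistency follows from the definition of a minimizer. The same argument removes the boundedness assumptions on the target and the noise, and allows smaller regularization parameters.
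\end{abstract}

\medskip
\noindent\textbf{Keywords:} physics-informed machine learning, kernel ridge regression, strong consistency, misspecified models

\section{Introduction}

In physics-informed machine learning, measurements of an unknown function $u^*$ are supplemented with information on $\cD u^*$, where the operator $\cD$ expresses a physical law \citep{raissi2019physics}. When $\cD$ is linear, both kinds of data can be fitted by regularized least squares in a reproducing kernel Hilbert space (RKHS) $\cH$ \citep{kimeldorf1971some}. Solutions of differential equations are often rougher than the elements of $\cH$, so one would like guarantees that do not require $u^*\in\cH$.

\citet{bona2026piks} obtained such a guarantee for this estimator, which they call PIKS. Their main theorem states that, if $\cH$ is dense in the space containing the target, then $u^*$ and $\cD u^*$ are both learned almost surely as the two sample sizes grow. They prove it by writing the estimator and its population counterpart as solutions of operator equations, and comparing the two solutions.

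In this paper, we show that it is enough to compare values of the objective function. Up to an additive constant, the empirical and expected risks of any $u\in\cH$ differ by at most a small multiple of $1+\|u\|_\cH^2$. This has the same form as the ridge penalty. Once the multiple is below the regularization parameter $\lambda$, the estimator is as accurate as any $v\in\cH$, up to $2\lambda(1+\|v\|_\cH^2)$. Density of $\cH$ finishes the proof.

Section~\ref{sec:prob} describes the learning problem and earlier work, and Section~\ref{sec:piks} defines the estimator. Section~\ref{sec:theory} lists the assumptions and states Theorem~\ref{thm:main}, whose complete proof is Appendix~\ref{sec:proofs}. Our contributions are the following.
\begin{enumerate}
\item We give a short proof of Theorem~1 of \citet{bona2026piks}. It has one lemma and uses no result of that paper. Beyond elementary facts on Hilbert spaces, it quotes only the convergence of nonnegative supermartingales.
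\item With no additional step, the proof covers unbounded targets and noise of finite variance. It also lowers the threshold on $\lambda$ from $(\log N/N)^{1/3}$ to $\log N/\sqrt N$, where $N$ is the smaller sample size.
\end{enumerate}

\section{Physics-informed statistical learning}\label{sec:prob}

We adopt the setting of \citet{bona2026piks}. The domain $\cX\subset\RR^d$ is compact, $\cF$ and $\cG$ are Hilbert spaces continuously embedded in $L^2(\cX)$, and $\cD:\cF\to\cG$ is linear and bounded. A target $u^*\in\cF$ is observed through
\begin{equation}\label{eq:model}
Y=u^*(X)+\epsilon,\qquad W=\cD u^*(Z)+\eta .
\end{equation}
Here $X$ and $Z$ are random points of $\cX$ with laws $\rho_X$ and $\rho_Z$. The noise $\epsilon$ has mean zero and is independent of $X$, and likewise for $\eta$ and $Z$. The data are the first $n$ terms of an i.i.d.\ sequence $(x_i,y_i)$ with the law of $(X,Y)$, and the first $m$ terms of an i.i.d.\ sequence $(z_j,w_j)$ with the law of $(Z,W)$. The two sequences may depend on each other.

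We write $N=\min(n,m)$, and $n,m\to\infty$ means $N\to\infty$, with no constraint on the ratio $n/m$. Accuracy is measured by the squared error
\begin{equation}\label{eq:error}
\cE(u)=\|u-u^*\|_{L^2(\rho_X)}^2+\|\cD u-\cD u^*\|_{L^2(\rho_Z)}^2 .
\end{equation}

\subsection{Related work}\label{sec:related}

We first review the existing analyses, and then the earlier ideas from which our proof is assembled.

\paragraph{Operator-theoretic analysis.}
The only proof of the consistency theorem that we know of is the original one \citep[Appendices B and C]{bona2026piks}. It extends the classical treatment of kernel ridge regression \citep{de2005learning,smale2007learning,caponnetto2007optimal}, and splits the error at the minimizer of the regularized population risk. The approximation term is handled by showing that a composite integral operator is trace class and diagonalizing it. The estimation term is handled by a resolvent identity, bounds on fractional powers of covariance operators, and four applications of Hoeffding's inequality in Hilbert spaces. Our proof has no population minimizer, and it inverts and diagonalizes no operator.

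\paragraph{Rates for physics-informed kernel methods.}
\citet{doumeche2024physics} study the effect of a continuously enforced differential penalty on learning rates. For PIKS, \citet{brogat2026fast} quantify the joint effect of $n$ and $m$. They also work with covariance operators, and assume $u^*\in\cH$ and bounded outputs.

\paragraph{Unbounded outputs.}
With a single dataset of function values, consistency of kernel regression under moment conditions is known. See \citet{christmann2007consistency} and, for a recent operator-theoretic treatment, \citet{bayer2026signature}.

\paragraph{The risk as a quadratic form.}
In their study of $\ell^1$-constrained regression, \citet{greenshtein2004persistence} append the response to the covariates, and bound the deviation of the empirical risk through the error in the resulting second-moment matrix. \citet{staib2019dro} use a related linearization for Gaussian kernel ridge regression with noiseless data and a target in the RKHS. Identity~\eqref{eq:lift} below is a Hilbert space version of this device. We leave out the square of the response, which is why a second moment suffices. The supermartingale that controls the resulting sum is a standard tool for strong laws, in the style of \citet{robbins1971convergence}.

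\paragraph{Complexity penalization.}
It is a classical principle of model selection that a penalty dominating the deviation of the empirical risk yields an oracle inequality \citep[see e.g.][]{bartlett2002model}. The chain~\eqref{eq:chain} below is an instance of it. For kernel classes, the deviation is usually bounded on balls of $\cH$, by covering numbers or by symmetrization and contraction, together with a concentration inequality for bounded losses \citep{steinwart2008support}. Here the Cauchy--Schwarz inequality treats all of $\cH$ at once, and no a priori bound on the estimator is needed.

\section{The PIKS estimator}\label{sec:piks}

Let $\cH\subset\cF$ be an RKHS of real functions on $\cX$ with kernel $K$, and write $K_x=K(x,\cdot)$.

\begin{assumption}\label{ass:eval}
At each point $x\in\cX$, the linear form $u\mapsto\cD u(x)$ is defined and continuous on $\cH$.
\end{assumption}

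\noindent If $\KD_x\in\cH$ denotes the Riesz representer of this form, then every $u\in\cH$ satisfies
\begin{equation}\label{eq:reproducing}
u(x)=\langle u,K_x\rangle_\cH,\qquad \cD u(x)=\langle u,\KD_x\rangle_\cH .
\end{equation}
For $\lambda>0$, the PIKS estimator is
\begin{equation}\label{eq:piks}
\uhl=\argmin_{u\in\cH}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac1m\sum_{j=1}^m(\cD u(z_j)-w_j)^2+\lambda\|u\|_\cH^2 .
\end{equation}
The objective is continuous and strongly convex, so it has exactly one minimizer. We will not need its closed form.

\section{Theoretical analysis of the PIKS estimator}\label{sec:theory}

\subsection{Functional assumptions}

The assumptions are numbered as in \citet{bona2026piks}. They are the same as theirs, except for Assumption~\ref{ass:noise}, which is weaker.

\begin{assumption}\label{ass:embeddings}
The natural maps $\cF\to L^2(\rho_X)$ and $\cG\to L^2(\rho_Z)$ exist and are continuous.
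\end{assumption}

\noindent This gives a meaning to \eqref{eq:model} and \eqref{eq:error}. As in the original paper, for $u\in\cH$ these maps send $u$ and $\cD u$ to the classes of the pointwise defined functions in \eqref{eq:reproducing}, which are in particular measurable.

\begin{assumption}[Universality]\label{ass:universality}
The inclusion of $\cH$ in $\cF$ is a continuous embedding with dense range.
\end{assumption}

\begin{assumption}[Finite variance]\label{ass:noise}
$\EE[\epsilon^2]<\infty$ and $\EE[\eta^2]<\infty$.
\end{assumption}

\begin{assumption}[Bounded features]\label{ass:features}
For some constants $\kappa$ and $\kappa_\cD$, the bounds $\|K_x\|_\cH\le\kappa$ and $\|\KD_x\|_\cH\le\kappa_\cD$ hold at every $x\in\cX$.
\end{assumption}

Note that $\cH$ is separable. Indeed, its embedding in the separable space $L^2(\cX)$ is bounded and injective, so the adjoint has dense range in $\cH$. The coordinates of $K_X$ and $\KD_Z$ in an orthonormal basis $(e_a)$ are the random variables $e_a(X)$ and $\cD e_a(Z)$, so both are random vectors in $\cH$.

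\subsection{Main result}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:eval}--\ref{ass:features} hold, and let $\lambda_{n,m}>0$ satisfy
\begin{equation}\label{eq:lambda}
\lambda_{n,m}\to0,\qquad \frac{\log N}{\lambda_{n,m}\sqrt N}\to0\qquad\text{as } n,m\to\infty .
\end{equation}
Then, with probability one,
\begin{equation}\label{eq:conclusion}
\|\uh_{\lambda_{n,m}}-u^*\|_{L^2(\rho_X)}\to0
\quad\text{and}\quad
\|\cD\uh_{\lambda_{n,m}}-\cD u^*\|_{L^2(\rho_Z)}\to0
\qquad\text{as } n,m\to\infty .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{sec:proofs}. The original theorem is the following special case.

\begin{coro}[\citealp{bona2026piks}, Theorem 1]\label{coro:original}
Suppose that Assumptions~\ref{ass:eval}, \ref{ass:embeddings}, \ref{ass:universality} and~\ref{ass:features} hold, and that $u^*(X)$, $\cD u^*(Z)$, $\epsilon$ and $\eta$ are essentially bounded. If $\lambda_{n,m}\to0$ and $\log N/(\lambda_{n,m}^3N)\to0$, then \eqref{eq:conclusion} holds with probability one.
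\end{coro}

\noindent Indeed, bounded noise has finite variance. Moreover $\lambda_{n,m}\ge N^{-1/3}$ for large $N$, so the ratio in \eqref{eq:lambda} is eventually at most $N^{-1/6}\log N$, which tends to zero.

\paragraph{Remark: Data-dependent regularization.}
The event of probability one constructed in the proof does not involve $\lambda_{n,m}$. The parameter may therefore be selected from the data by any rule, provided \eqref{eq:lambda} holds almost surely.

\subsection{The case of Sobolev spaces}

Let $\cX$ be the closure of a bounded Lipschitz domain $\Omega$, let $\cF=H^s(\Omega)$ and $\cG=L^2(\Omega)$, and let $\cD$ be a linear differential operator of order $s\ge1$ with coefficients continuous on $\cX$. Take $\rho_Z$ uniform on $\Omega$, and $\rho_X$ uniform on $\Omega$ or on $\partial\Omega$. For Gaussian kernels, and for Mat\'ern kernels of index $\nu>s$, \citet[Sections 4.3 and 4.4]{bona2026piks} check Assumptions~\ref{ass:eval}, \ref{ass:embeddings}, \ref{ass:universality} and~\ref{ass:features}. Boundedness of the data remains a separate hypothesis there, which excludes unbounded source terms $\cD u^*$ as well as Gaussian noise. Theorem~\ref{thm:main} applies to every $u^*\in H^s(\Omega)$ and to all noise of finite variance.

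\section{Conclusions}

The universal consistency of PIKS follows from three facts: the loss is quadratic, the estimator minimizes the penalized empirical risk, and $\cH$ is dense in $\cF$. The two datasets interact only through a sum of two deviation bounds, so the proof is unchanged for any finite number of linear constraints. Our argument concerns consistency, and we do not claim that \eqref{eq:lambda} is necessary. It does not replace the operator-theoretic analysis for the finite-sample rates of \citet[Theorem 2]{bona2026piks} and \citet{brogat2026fast}.

\appendix

\section{Theoretical analysis}\label{sec:proofs}

\subsection{Notation}

Let $L(s,t)=(s-t)^2-t^2=s(s-2t)$, and for $u\in\cH$ set
\[
\Jh(u)=\frac1n\sum_{i=1}^nL(u(x_i),y_i)+\frac1m\sum_{j=1}^mL(\cD u(z_j),w_j),
\qquad J(u)=\EE\,\Jh(u).
\]
The subtracted squares do not depend on $u$, so $\uhl$ minimizes $\Jh+\lambda\|\cdot\|_\cH^2$. Since $\EE[Y\mid X]=u^*(X)$ and $\EE[W\mid Z]=\cD u^*(Z)$, expanding the squares in \eqref{eq:error} gives
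\begin{equation}\label{eq:J}
J(u)=\cE(u)-\cE(0).
\end{equation}

For $f,g\in\ell^2$, we write $f\otimes g$ for the array $(f_ag_b)_{a,b}\in\ell^2(\NN^2)$. It satisfies
$\langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle$.
By fixing an orthonormal basis of $\cH$, we view $\cH$ and $\cH\times\RR$ as subspaces of $\ell^2$, and we drop the subscript $\cH$ from norms and inner products.

\subsection{Deviation of the empirical risk}

\begin{lem}\label{lem:deviation}
Let $(\phi_i,t_i)_{i\ge1}$ be i.i.d.\ in $\cH\times\RR$, with $\|\phi_1\|$ bounded and $\EE[t_1^2]<\infty$. Almost surely, there is a finite (random) $C$ such that, for all $k\ge2$ and all $u\in\cH$,
\begin{equation}\label{eq:deviation}
\left|\frac1k\sum_{i=1}^kL(\langle u,\phi_i\rangle,t_i)-\EE\,L(\langle u,\phi_1\rangle,t_1)\right|
\ \le\ C\,\frac{\log k}{\sqrt k}\,\big(1+\|u\|^2\big).
\end{equation}
\end{lem}

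\begin{proof}
Let $\xi_i=\phi_i\otimes(\phi_i,-2t_i)$. Then
\begin{equation}\label{eq:lift}
L(\langle u,\phi_i\rangle,t_i)=\langle u,\phi_i\rangle\big(\langle u,\phi_i\rangle-2t_i\big)
=\big\langle u\otimes(u,1),\,\xi_i\big\rangle .
\end{equation}
The variable $\|\xi_1\|^2=\|\phi_1\|^2(\|\phi_1\|^2+4t_1^2)$ is integrable, so $\sigma^2=\EE\|\xi_1-\EE\xi_1\|^2$ is finite. Put $S_k=\sum_{i\le k}(\xi_i-\EE\xi_i)$. Since $\|u\otimes(u,1)\|\le1+\|u\|^2$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:deviation} by $(1+\|u\|^2)\|S_k\|/k$.

It remains to show that $\|S_k\|^2/c_k$ is almost surely bounded, where $c_k=k(\log k)^2$. The sequence $(c_k)_{k\ge2}$ is increasing and $\sum_{k\ge2}1/c_k<\infty$. For $k\ge2$, define
\[
M_k=\frac{\|S_k\|^2}{c_k}+\sum_{j>k}\frac{\sigma^2}{c_j}.
\]
The increment $S_{k+1}-S_k$ is centered and independent of $\xi_1,\dots,\xi_k$, so
\[
\EE[M_{k+1}\mid\xi_1,\dots,\xi_k]
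=\frac{\|S_k\|^2+\sigma^2}{c_{k+1}}+\sum_{j>k+1}\frac{\sigma^2}{c_j}\ \le\ M_k .
\]
Thus $(M_k)$ is a nonnegative supermartingale, and it is almost surely bounded by Proposition~\ref{prop:doob}. Take $C^2=\sup_kM_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

By Assumptions~\ref{ass:embeddings} and~\ref{ass:noise}, $Y$ and $W$ are square integrable. By Assumption~\ref{ass:features}, Lemma~\ref{lem:deviation} therefore applies to the sequences $(K_{x_i},y_i)$ and $(\KD_{z_j},w_j)$. Fix an outcome for which its conclusion holds for both, with constants $C_X$ and $C_Z$. The rest of the proof is deterministic.

Write $\lambda=\lambda_{n,m}$. The sequence $\log k/\sqrt k$ decreases for $k\ge8$. Hence, by \eqref{eq:reproducing} and \eqref{eq:lambda}, for all large enough $N$,
\begin{equation}\label{eq:absorb}
|\Jh(u)-J(u)|\ \le\ (C_X+C_Z)\frac{\log N}{\sqrt N}\big(1+\|u\|^2\big)\ \le\ \lambda\|u\|^2+\lambda
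\qquad\text{for all }u\in\cH .
\end{equation}
Let $v\in\cH$. Using \eqref{eq:absorb} at $\uhl$, then the minimality of $\uhl$, then \eqref{eq:absorb} at $v$, we obtain
\begin{equation}\label{eq:chain}
J(\uhl)\ \le\ \Jh(\uhl)+\lambda\|\uhl\|^2+\lambda
\ \le\ \Jh(v)+\lambda\|v\|^2+\lambda
\ \le\ J(v)+2\lambda\big(1+\|v\|^2\big).
\end{equation}
By \eqref{eq:J}, we may replace $J$ by $\cE$ at both ends. Letting $n,m\to\infty$ with $v$ fixed gives
\[
\limsup_{n,m\to\infty}\ \cE(\uh_{\lambda_{n,m}})\ \le\ \cE(v)\ \le\ c\,\|v-u^*\|_\cF^2 ,
\]
where $c$ depends only on the norms of $\cD$ and of the two maps in Assumption~\ref{ass:embeddings}. By Assumption~\ref{ass:universality}, the infimum of the right side over $v\in\cH$ is zero. So $\cE(\uh_{\lambda_{n,m}})\to0$, which is \eqref{eq:conclusion}. \qed

\begin{rem}[A variant without martingales]
Under the hypotheses of Corollary~\ref{coro:original}, the supermartingale can be replaced by Cantelli's moment method. The vectors $\zeta_i=\xi_i-\EE\xi_i$ are then bounded in norm by a constant $B$. Expand
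\[
\|S_k\|^8=\sum_{i_1,\dots,i_8\le k}\langle\zeta_{i_1},\zeta_{i_2}\rangle\cdots\langle\zeta_{i_7},\zeta_{i_8}\rangle .
\]
A term in which some index occurs exactly once has mean zero. The other terms involve at most four distinct indices, so there are at most $4^8k^4$ of them. Therefore
\[
\EE\sum_{k\ge1}\big(k^{-2/3}\|S_k\|\big)^8\le(4B)^8\sum_{k\ge1}k^{-4/3}<\infty ,
\]
and $\|S_k\|/k=o(k^{-1/3})$ almost surely. As $\lambda\ge N^{-1/3}$ for large $N$, the outer inequality of \eqref{eq:absorb} again holds eventually, and the proof ends as before. This variant uses only the law of each $S_k$. So Corollary~\ref{coro:original} also holds if the first dataset is drawn anew for each $n$ and the second for each $m$.
\end{rem}

\section{A useful result}

\begin{prop}[Doob; see \citealp{durrett2019probability}, Theorem 4.2.12]\label{prop:doob}
Let $(M_k)$ be nonnegative integrable random variables, adapted to a filtration $(\mathcal A_k)$, with $\EE[M_{k+1}\mid\mathcal A_k]\le M_k$ for all $k$. Then $M_k$ converges almost surely to a finite limit. In particular, $\sup_kM_k<\infty$ almost surely.
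\end{prop}

\end{document}
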